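# On the calculus of generalized sequential normal compactness without qualification conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets and functions the calculus of generalized sequential normal compactness produces once its qualification conditions are removed. In every Banach space, each closed set is the intersection of two sequentially normally compact (SNC) closed sets, each proper lower semicontinuous function is the sum of two lower semicontinuous functions with SNC epigraphs, and each continuous real function is the sum of three continuous functions with SNC graphs. In infinite-dimensional weakly compactly generated Asplund spaces, three cannot be replaced by two. On such spaces, a continuous mapping into $c_0$ is locally a finite sum of continuous partially SNC mappings if and only if it is locally Lipschitz with respect to the measure of noncompactness.

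*2020 Mathematics Subject Classification.* Primary: 49J52; Secondary: 49J53, 47H08.

*Key words and phrases.* Variational analysis, generalized sequential normal compactness, qualification condition, measure of noncompactness.

## 1. Introduction and preliminaries

Normal compactness conditions allow one to pass to the limit in the generalized differential calculus of infinite-dimensional spaces; see [8]. They have a calculus of their own, developed by Mordukhovich and Wang [9] and extended to generalized sequential normal compactness (GSNC) in [12, 13, 14]. Wang, Yang and Long [13] give GSNC rules for intersections of sets, for epigraphs of sums, for graphs of linear combinations of continuous functions, and for sums of mappings. Each of these rules assumes both compactness of the operands and a qualification condition.

This paper asks what the compactness assumptions say about the result of the operation when the qualification condition is dropped. The answer differs from rule to rule.

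- For intersections and for epigraphs they say nothing. Every closed set and every proper lower semicontinuous (l.s.c.) function on a Banach space arises from two SNC operands (Theorems 3.1 and 3.2).
- For graphs something survives, but only for one addition. Every continuous real function on a Banach space is a sum of three continuous functions with SNC graphs (Theorem 3.4). On an infinite-dimensional weakly compactly generated (WCG) Asplund space, some Hölder continuous functions are not sums of two, even locally (Theorem 4.2).
- For infinite-dimensional ranges something survives any number of additions. On a WCG Asplund space, a finite sum of continuous partially SNC mappings into an Asplund space locally satisfies the condition of Darbo [4], with some constant. For the range $c_0$, this condition characterizes such sums among continuous mappings (Theorem 4.3).

We know of no earlier representation theorems of this kind. The closest structural results concern a single set. They relate normal compactness to the compactly epi-Lipschitzian property of Borwein and Strojwas [3], see Ioffe [7] and Fabian and Mordukhovich [6], or describe the convex sets with that property [2]. Our constructions use a quantitative form of the dimension-raising open mappings of Wilson [15] and Walsh [11], for which we give a direct proof.

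All spaces are real Banach spaces, $B_X$ is the closed unit ball of $X$, and finite products carry the sum norm unless stated otherwise. For $x\in\Omega\subset X$ and $\varepsilon\ge0$, put
$$\widehat N_\varepsilon(x;\Omega):=\Big\{x^*\in X^*\ \Big|\ \limsup_{u\to x,\ u\in\Omega}\frac{\langle x^*,u-x\rangle}{\|u-x\|}\le\varepsilon\Big\}.$$
The elements of $\widehat N:=\widehat N_0$ are the Fréchet normals.

**Definition 1.1** ([12, 13, 14]). Let $X=\prod_{j\in J}X_j$ be a finite product and $J_1,J_2\subset J$. A set $\Omega\subset X$ is *GSNC at $\bar x\in\Omega$ with respect to $J_1$ through $J_2$* if the following holds. Whenever $\varepsilon_k\downarrow0$, $x_k\to\bar x$ in $\Omega$, and $x_k^*\in\widehat N_{\varepsilon_k}(x_k;\Omega)$ is a weak\* null sequence whose components indexed by $J_2$ are norm null, its components indexed by $J_1$ are norm null too.

The case $J_1=J$, $J_2=\emptyset$ is the SNC property. It implies every GSNC condition for every product decomposition. A set $G\subset X\times Y$ is *partially SNC (PSNC)* if it is GSNC with respect to $X$ through $Y$, and *strongly PSNC* if it is GSNC with respect to $X$ through $\emptyset$. A mapping has one of these properties at $\bar x$ if its graph has it at the corresponding point. Every subset of a finite-dimensional space is SNC, so we assume from now on that $\dim X=\infty$.

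Section 2 gives a method of constructing normally compact sets. Section 3 derives the representation theorems, and section 4 establishes the obstructions.

## 2. GSNC and open mappings

Fix a three-dimensional subspace $E\subset X$ and a bounded linear projection $P$ onto $E$, and put $c:=1+2\|P\|$. We identify $E$ with $\mathbb R^3$ by a basis of unit vectors, so that $\|t\|\le|t|:=|t_1|+|t_2|+|t_3|$. Call $\Omega\subset X$ *thick* if
$$\text{for all }x\in\Omega\text{ and }h\in X\text{ there is }v\in c\|h\|B_E\text{ with }x+h+v\in\Omega .$$
This is a global form of the compactly epi-Lipschitzian property. Unions of thick sets are thick.

**Lemma 2.1.** *Let $(\bar x,\bar y)\in G\subset X\times Y$ and $L\ge0$. Assume that for all $(x,y)\in G$ near $(\bar x,\bar y)$ and all small $h\in X$ there are $v\in c\|h\|B_E$ and $w\in L\|h\|B_Y$ with $(x+h+v,y+w)\in G$. Then $G$ is PSNC at $(\bar x,\bar y)$. It is strongly PSNC there if $L=0$, and SNC if $\dim Y<\infty$.*

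*Proof.* Test $(x^*,y^*)\in\widehat N_\varepsilon((x,y);G)$ on these points, letting $h\to0$ along a ray. This gives
$$\|x^*\|\le c\|x^*|_E\|+L\|y^*\|+(1+c+L)\varepsilon .$$
A weak\* null sequence tends to zero in norm on $E$, and the assertions follow. ∎

In particular, thick sets are SNC at each of their points. The lemma also applies, with $L=0$, if all sections $\{x\mid(x,y)\in G\}$ are thick. In that case it applies, with some $L$, to $\{(x,y+f_0(x))\mid(x,y)\in G\}$ for every locally Lipschitz $f_0\colon X\to Y$.

By a *cube* we mean a compact set $Q=\prod_{j\in\mathbb N}[-\ell_j,\ell_j]\subset c_0$, where $\ell_j>0$ and $\ell_j\to0$. *Paths* are Lipschitz mappings on $[0,1]$, and len denotes length, measured in $\mathbb R^3$ by $|\cdot|$. *Periodic* means invariant under translations of $\mathbb R^3$ by $2\mathbb Z^3$.

**Lemma 2.2.** *For every cube $Q$ and all $R,\eta>0$ there is a continuous periodic $U\colon\mathbb R^3\to Q$ with the following property. If $\gamma$ and $z$ are paths in $\mathbb R^3$ and $Q$, of length at most $R$, with $z(0)=U(\gamma(0))$, then there is a path $\tilde\gamma$ starting at $\gamma(0)$ such that*
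$$\operatorname{len}\tilde\gamma\le\operatorname{len}\gamma+\eta,\qquad|\tilde\gamma-\gamma|\le\eta,\qquad\|U\circ\tilde\gamma-z\|\le\eta\quad\text{on }[0,1].$$

*Proof.* First replace $Q$ by one interval $[-\ell,\ell]$. Let $\tau$ be the even $2$-periodic function that maps $[0,1]$ affinely onto $[-\ell,\ell]$. For $\lambda\in\mathbb N$, let $u(t)$ be the median of $\tau(\lambda t_1),\tau(\lambda t_2),\tau(\lambda t_3)$, and put
$$\Gamma_a:=\{t\mid\tau(\lambda t_i)=a,\ i=1,2,3\},\qquad |a|\le\ell.$$
Two facts are needed.

(a) Any $t$ is joined to $\Gamma_a$ by a segment of length at most $3/\lambda$ along which each $\tau(\lambda t_i)$ moves affinely to $a$. Along this segment $u$ moves affinely from $u(t)$ to $a$.

(b) Any two points of $\Gamma_a$ are joined by three segments parallel to the axes, whose total length is the distance between the points. On these segments $u=a$, since two of the three entries equal $a$.

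Choose $0=s_0<\dots<s_N=1$ with $N\le6R/\eta+1$ such that $\gamma$ and $z$ have length at most $\eta/3$ on each subinterval. Let $p_0:=\gamma(0)$, and for $i\ge1$ choose $p_i\in\Gamma_{z(s_i)}$ within $3/\lambda$ of $\gamma(s_i)$. On $[s_{i-1},s_i]$, let $\tilde\gamma$ go from $p_{i-1}$ to $\Gamma_{z(s_i)}$ by (a), and then to $p_i$ by (b). This piece has length at most $|\gamma(s_i)-\gamma(s_{i-1})|+12/\lambda$, and on it $u$ lies between $z(s_{i-1})$ and $z(s_i)$. Thus $u$ has the required property for all large $\lambda$.

Finite products of intervals are handled by induction. Let $U$ work for the first $n$ factors with parameters $R,\eta/2$. Choose $\eta'\le\eta/2$ so that $|t-t'|\le\eta'$ implies $\|U(t)-U(t')\|\le\eta/2$. Let $u$ work for the next factor with parameters $R+\eta,\eta'$. Modifying $\gamma$ first for $U$ and then for $u$ shows that $(U,u)$ works for $n+1$ factors.

Finally, take $n$ with $\ell_j\le\eta$ for $j>n$, and set the coordinates of $U$ beyond $n$ equal to zero. ∎

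**Proposition 2.3.** *For every cube $Q$ there is a continuous $\pi\colon\mathbb R^3\to Q$ such that, for all $t\in\mathbb R^3$ and $q\in Q$, some $t'$ satisfies $\pi(t')=q$ and $|t'-t|\le\|q-\pi(t)\|$.*

*Proof.* Call $O\subset\mathbb R^3\times Q$ *$L$-invariant* if for all $(t,q)\in O$ and $q'\in Q$ there is $t'$ with $(t',q')\in O$ and $|t'-t|\le L\|q'-q\|$. Call $O$ *admissible* if it is closed and there is a continuous $S\colon\mathbb R^3\times Q\to Q$, periodic in the first variable, such that

- $(t,S(t,z))\in O$ for all $(t,z)$, and $S(t,q)=q$ for $(t,q)\in O$;
- $S(t,\cdot)$ is constant on each segment $[z,S(t,z)]$.

*Claim.* Let $O$ be admissible and $L$-invariant, $0\le L<L'\le1$, and $\varepsilon>0$. Then there are a continuous $\pi$ with $\operatorname{gph}\pi\subset O$ and an admissible $L'$-invariant set $O'$ with
$$\operatorname{gph}\pi\subset O'\subset\{(t,q)\mid\|q-\pi(t)\|\le13\varepsilon\}.$$

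*Step 1: the mapping $\pi$.* Choose $\eta\in(0,\varepsilon/3)$ with
$$\big(L(\varepsilon+\eta)+\eta\big)/L'+\eta\le\varepsilon. \tag{2.1}$$
Since $S$ is uniformly continuous, there is $\eta'\in(0,\eta]$ such that $S$ changes by at most $\eta$ when each argument changes by at most $\eta'$. Take $U$ from Lemma 2.2 with parameters $2\operatorname{diam}Q$ and $\eta'$, and put $\pi(t):=S(t,U(t))$.

Fix $t$ and $q$. Invariance along subdivisions of $[\pi(t),q]$ and the Arzelà–Ascoli theorem give a path in $O$ starting at $(t,\pi(t))$ whose second component traverses $[\pi(t),q]$ and whose first has length at most $L\|q-\pi(t)\|$. Precede it by the segment from $(t,U(t))$ to $(t,\pi(t))$. Along the resulting path, $S$ takes values in $[\pi(t),q]$ and ends at $q$. Lemma 2.2 therefore yields:

(∗) There is a path starting at $t$, of length at most $L\|q-\pi(t)\|+\eta$, along which $\pi$ stays within $\eta$ of $[\pi(t),q]$, and at whose end $\pi$ is within $\eta$ of $q$.

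*Step 2: an invariant set near the graph.* Let $V$ consist of the pairs $(t,q)\in\mathbb R^3\times Q$ for which some path $\gamma$ from $t$ to a point $e$ satisfies
$$\|\pi\circ\gamma-\pi(e)\|\le2\varepsilon\ \text{ on }[0,1],\qquad\operatorname{len}\gamma/L'+\|q-\pi(e)\|\le\varepsilon .$$
Then $V$ is periodic and contains $\operatorname{gph}\pi$, and $\|q-\pi(t)\|\le3\varepsilon$ on $V$.

To see that $V$ is $L'$-invariant, it suffices by subdivision to consider $d:=\|q'-q\|\le\eta$. If $\operatorname{len}\gamma\ge L'd$, delete an initial part of $\gamma$ of length $L'd$ and let $t'$ be the new starting point. Otherwise $|e-t|\le L'd$ and $\|q'-\pi(e)\|\le\varepsilon+\eta$. Then (∗) for $(e,q')$, together with (2.1) and $3\eta<\varepsilon$, shows that $(e,q')\in V$. By local compactness of $\mathbb R^3$, the closure $\overline V$ is also $L'$-invariant.

*Step 3: the set $O'$.* Choose $K>0$ so that $K|t-s|\le9\varepsilon$ implies $\|\pi(t)-\pi(s)\|\le\varepsilon$. Put
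$$\delta(t,q):=\min_{(s,p)\in\overline V}\big(K|t-s|+\|q-p\|\big),\qquad O':=\{(t,q)\in\mathbb R^3\times Q\mid\delta(t,q)\le9\varepsilon\}.$$
Let $(t,q)\in O'$, with minimizer $(s,p)$. Then $\|p-\pi(t)\|\le4\varepsilon$, so $\|q-\pi(t)\|\le13\varepsilon$.

Given $q'\in Q$, let $p'$ be the coordinatewise truncation of $p+q'-q$ to $Q$. Then $\|p'-p\|\le\|q'-q\|$ and $\|p'-q'\|\le\|p-q\|$. Choose $(s',p')\in\overline V$ with $|s'-s|\le L'\|p'-p\|$. Then $(t+s'-s,q')\in O'$, so $O'$ is $L'$-invariant.

Next, for $0\le\mu<1$ and $q_\mu:=\pi(t)+\mu(q-\pi(t))$ we have
$$\delta(t,q_\mu)<9\varepsilon. \tag{2.2}$$
Indeed, let $r:=9\varepsilon-K|t-s|\ge\|q-p\|$. If $r>4\varepsilon$, then $\|q_\mu-p\|<r$ by convexity. If $r\le4\varepsilon$, then $\delta(t,q_\mu)\le\|q_\mu-\pi(t)\|\le8\varepsilon$.

Let $\mu(t,z)$ be the largest $\mu\in[0,1]$ with $(t,\pi(t)+\mu(z-\pi(t)))\in O'$. This function is upper semicontinuous because $O'$ is closed, and lower semicontinuous by (2.2). Hence $S'(t,z):=\pi(t)+\mu(t,z)(z-\pi(t))$ shows that $O'$ is admissible. The claim is proved.

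Start with $O_0=\mathbb R^3\times Q$, which is admissible and $0$-invariant. At stage $n$, apply the claim with $L'=1-2^{-n}$ and $\varepsilon=2^{-n}$ to obtain $\pi_n$ and $O_n$. Since $\operatorname{gph}\pi_{n+1}\subset O_n$, the mappings $\pi_n$ converge uniformly to some $\pi$. Given $t$ and $q$, choose $(t_n,q)\in O_n$ with $|t_n-t|\le\|q-\pi_n(t)\|$. Then $\|q-\pi_n(t_n)\|\to0$, and any cluster point of $(t_n)$ serves as $t'$. ∎

**Lemma 2.4.** *Let $Q$ and $\pi$ be as in Proposition 2.3, and let $D\subset X\times Q$ be closed. Assume that for all $(x,q)\in D$ and $x'\in X$ there is $q'$ with $(x',q')\in D$ and $\|q'-q\|\le\frac12\|x'-x\|$. Then $\{x\mid(x,\pi(Px))\in D\}$ is closed and thick.*

*Proof.* Closedness is clear. The multifunction $F(x):=\{t\in E\mid(x,\pi(t))\in D\}$ has closed graph. For $t\in F(x)$ and $x'\in X$, Proposition 2.3 gives $t'\in F(x')$ with $\|t'-t\|\le\frac12\|x'-x\|$. We use the iteration of Nadler [10].

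Let $t_0:=Px\in F(x)$ and $h\in X$, and put $h_0:=h-Ph$ and $x_0:=x$. Define $x_{n+1}:=x+h_0+t_n-t_0$, and choose $t_{n+1}\in F(x_{n+1})$ with $\|t_{n+1}-t_n\|\le\frac12\|x_{n+1}-x_n\|$. By induction, $\|t_{n+1}-t_n\|\le2^{-n-1}\|h_0\|$. So $t_n\to t$ with $\|t-t_0\|\le\|h_0\|$.

The point $x':=x+h_0+t-t_0$ satisfies $Px'=t\in F(x')$, and $x'-x-h=t-t_0-Ph\in c\|h\|B_E$. ∎

The next result is the form of the construction needed for functions. It compensates countably many locally Lipschitz quantities at once, with no bound on their Lipschitz constants.

**Theorem 2.5.** *For each $k\in\mathbb N$, let $W_k$ be a compact convex body in a finite-dimensional normed space, and let $g_k$ be a locally Lipschitz mapping from $X$ into a normed space. Then there are continuous mappings $\theta_k\colon X\to W_k$ with the following property. If closed sets $C_k\subset X\times W_k$ satisfy*
$$\forall(x,a)\in C_k\ \ \forall x'\in X\ \ \exists a':\quad(x',a')\in C_k,\quad\|a'-a\|\le\|g_k(x')-g_k(x)\|, \tag{2.3}$$
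*then the set $\{x\mid(x,\theta_k(x))\in C_k\text{ for all }k\}$ is thick.*

*Proof.* Convex bodies of the same dimension are bi-Lipschitz equivalent. After multiplying $g_k$ by a constant, we may thus assume that $W_k=[-1,1]^{d_k}$. In this proof, these sets and their squares carry the maximum norm.

Let $R_s$ be the flow on $[-1,1]^2$ that moves each point clockwise along the boundary of its concentric square, by a quarter of the perimeter per unit time. Then $R_0=\mathrm{id}$ and $R_1(a,b)=(b,-a)$. The mapping $(s,a,b)\mapsto R_s(a,b)$ is Lipschitz for $|s|\le1$, with some constant $\Lambda$. Let $R_s$ act coordinatewise on $W_k\times W_k$. For $w=(w_j)\in W_k^{\mathbb N}$ and $s\in[j,j+1]$, $j\ge1$, let $\sigma(s,w)$ be the first component of $R_{s-j}(w_j,w_{j+1})$. This defines a continuous mapping $\sigma\colon[1,\infty)\times W_k^{\mathbb N}\to W_k$.

The function
$$\rho_k(x):=\sup\{r\in(0,1]\mid g_k\text{ is }r^{-1}\text{-Lipschitz on }x+rB_X\}$$
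is positive and $1$-Lipschitz. Put $s_k:=1/\rho_k$ and consider the closed set
$$D_k:=\{(x,w)\mid(x,\sigma(s_k(x),w))\in C_k\}.$$

Fix $(x,w)\in D_k$. If $x'$ is close enough to $x$, then $s:=s_k(x)$ and $s':=s_k(x')$ lie in a common interval $[j,j+1]$, and
$$|s'-s|\le(j+1)^2\|x'-x\|,\qquad\|g_k(x')-g_k(x)\|\le2s\|x'-x\|\le(j+1)^2\|x'-x\|.$$
Write $(a,b):=R_{s-j}(w_j,w_{j+1})$ and take $a'$ from (2.3). Define $w'$ by $(w'_j,w'_{j+1}):=R_{j-s'}(a',b)$, leaving the other entries unchanged. With $\ell_{ki}:=(4\Lambda k(i+1)^2)^{-1}$ we obtain
$$(x',w')\in D_k,\qquad\sup_i\ell_{ki}\|w_i'-w_i\|\le\tfrac12\|x'-x\|. \tag{2.4}$$

Such a $w'$ exists in fact for every $x'\in X$. The points of $[x,x']$ for which one exists form a closed set, since $W_k^{\mathbb N}$ is compact. By the local statement, applied at the last of these points, that point is $x'$.

Scaling the $i$th entry of the $k$th factor by $\ell_{ki}$ identifies $\prod_kW_k^{\mathbb N}$ with a cube $Q$. Take $\pi$ from Proposition 2.3, let $\pi^k$ be its component in $W_k^{\mathbb N}$, and set
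$$\theta_k(x):=\sigma\big(s_k(x),\pi^k(Px)\big).$$
These mappings do not depend on the sets $C_k$. By (2.4), Lemma 2.4 applies to $D:=\{(x,(w^k)_k)\mid(x,w^k)\in D_k\text{ for all }k\}$, and this gives the assertion. ∎

## 3. GSNC representations in Banach spaces

In this section $X$ is an arbitrary infinite-dimensional Banach space. We begin with the intersection rule [13, Theorem 2.1].

**Theorem 3.1.** *Every nonempty closed set $\Omega\subset X$ is the intersection of two closed sets that are SNC at each of their points.*

*Proof.* Take any cube $Q$, and let $d_\Omega$ be the distance function of $\Omega$. Put $\beta_j:=\min\{2\ell_j,d_\Omega/2\}$ and
$$D_\pm:=\{(x,q)\in X\times Q\mid\pm q_j\ge\beta_j(x)-\ell_j\text{ for all }j\}.$$
The functions $\beta_j$ are $\frac12$-Lipschitz. Hence $D_+$ satisfies the assumption of Lemma 2.4, with $q'_j:=\max\{q_j,\beta_j(x')-\ell_j\}$, and so does $D_-$ by symmetry. The sets $\Omega_\pm:=\{x\mid(x,\pi(Px))\in D_\pm\}$ are therefore closed and thick.

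Both sets contain $\Omega$, on which every $\beta_j$ vanishes. If $x\notin\Omega$, then $\beta_j(x)=2\ell_j$ for large $j$. In that case $(x,q)\in D_+\cap D_-$ would force both $q_j=\ell_j$ and $q_j=-\ell_j$. Thus $\Omega_+\cap\Omega_-=\Omega$. ∎

When $X$ is Asplund, the intersection rule shows that these two sets violate the normal qualification condition wherever $\Omega$ is not SNC. So a failure of compactness can always be exchanged for a failure of qualification. The same is true of the rules for epigraphs [13, Theorems 2.7 and 2.8].

**Theorem 3.2.** *Every proper l.s.c. function $\varphi\colon X\to(-\infty,\infty]$ is a sum $\varphi_1+\varphi_2$ of proper l.s.c. functions whose epigraphs are SNC at each of their points. If $\varphi$ is finite and continuous, so are $\varphi_1$ and $\varphi_2$.*

*Proof.* Since $\varphi$ is locally bounded below, a locally Lipschitz partition of unity gives a locally Lipschitz $f_0$ with $\psi:=\varphi-f_0\ge1$. Put $p_0:=0$ and
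$$p_k(x):=(1-2^{-k})\inf_{u\in X}\{\psi(u)+k\|u-x\|\}.$$
These Lipschitz functions increase strictly to $\psi$. So $\psi=\sum_{k\ge1}f_k$, where $f_k:=p_k-p_{k-1}>0$.

Apply Theorem 2.5 with $W_k=[0,1]$ and $g_k=\log f_k$, and set
$$\psi_1:=\sum_k\theta_kf_k,\qquad\psi_2:=\sum_k(1-\theta_k)f_k.$$
These functions are nonnegative and l.s.c., and their sum is $\psi$.

For fixed $x$, the sets $C_k:=\{(u,a)\mid af_k(u)\le\theta_k(x)f_k(x)\}$ satisfy (2.3). Indeed, given $(u,a)\in C_k$ and $u'\in X$, take $a':=a\min\{1,f_k(u)/f_k(u')\}$. Hence $x$ belongs to a thick set on which $\psi_1\le\psi_1(x)$. It follows that all sublevel sets of $\psi_1$ are thick, and the same argument applies to $\psi_2$.

By Lemma 2.1 and the comment after it, $\varphi_1:=f_0+\psi_1$ and $\varphi_2:=\psi_2$ have SNC epigraphs. If $\varphi$ is finite and continuous, then $\varphi_1=\varphi-\varphi_2$ and $\varphi_2=\varphi-\varphi_1$ are also upper semicontinuous. ∎

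For graphs we need thick level sets rather than sublevel sets, and a third summand appears.

**Lemma 3.3.** *Let $\kappa_n\colon X\to B_{Y_n}$ $(n\in\mathbb N)$ be continuous mappings with relatively compact ranges. Then $\kappa_n=\kappa_{n1}+\kappa_{n2}+\kappa_{n3}$ with continuous $\kappa_{ni}\colon X\to36B_{Y_n}$ such that, for every $i$ and every $x\in X$, the set*
$$\{u\in X\mid\kappa_{ni}(u)=\kappa_{ni}(x)\text{ for all }n\}$$
*is thick.*

*Proof.* Let $B$ be the unit ball of a finite-dimensional normed space, and give $W:=B\times B\times[0,1]$ the maximum norm. For $y\in B$ and $w=(a,b,s)\in W$ define
$$\begin{aligned}H_1(y,w)&:=3(1+s)a+(1-s)y,\\ H_2(y,w)&:=3(2-s)b+sy,\\ H_3(y,w)&:=-3(1+s)a-3(2-s)b.\end{aligned}$$
Then $H_1+H_2+H_3=y$ and $\|H_i\|\le9$. Moreover, for each $i$ and all $y,y'\in B$, $w\in W$, there is $w'\in W$ with
$$H_i(y',w')=H_i(y,w),\qquad\|w'-w\|\le\|y'-y\|. \tag{3.1}$$

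For $i=3$, take $w'=w$. For $i=1$, put $\delta:=\frac12(1-s)\|y'-y\|$, $s':=s+\delta\le1$ and $b':=b$, and define $a'$ by
$$3(1+s')a'=3(1+s)a+r,\qquad r:=(1-s)(y-y')+\delta y'.$$
Since $\|r\|\le3\delta$, we get $\|a'\|\le1$ and $\|a'-a\|\le2\delta$, so (3.1) holds. The substitution $(a,b,s)\mapsto(b,a,1-s)$ gives the case $i=2$.

Finite partitions of unity provide locally Lipschitz mappings $p_{nk}$ with finite-dimensional ranges such that $\|\kappa_n-p_{nk}\|\le2^{-k}$, where $p_{n0}=0$. Then $y_{nk}:=2^{k-2}(p_{nk}-p_{n,k-1})$ takes values in the unit ball $B_{nk}$ of a nonzero finite-dimensional space, and $\kappa_n=\sum_{k\ge1}2^{2-k}y_{nk}$.

Apply Theorem 2.5 to the countable family $W_{nk}:=B_{nk}\times B_{nk}\times[0,1]$, $g_{nk}:=y_{nk}$, and put
$$\kappa_{ni}:=\sum_{k\ge1}2^{2-k}H_i(y_{nk},\theta_{nk}).$$
These mappings are continuous, are bounded by $36$, and add up to $\kappa_n$. For fixed $i$ and $x$, the sets
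$$C_{nk}:=\{(u,w)\mid H_i(y_{nk}(u),w)=H_i(y_{nk}(x),\theta_{nk}(x))\}$$
satisfy (2.3) by (3.1). So each point lies in a thick set on which all the $\kappa_{ni}$, $n\in\mathbb N$, are constant. Every common level set is thus a union of thick sets. ∎

**Theorem 3.4.** *Let $f\colon X\to Y$ be continuous. The following assertions hold:*

(i) *If $\dim Y<\infty$, then $f$ is the sum of three continuous mappings that are SNC at every point.*

(ii) *If $f(X)$ is relatively compact, then $f$ is the sum of three continuous mappings that are strongly PSNC at every point.*

*Proof.* For (ii), apply Lemma 3.3 to a multiple of $f$ and use Lemma 2.1 with $L=0$. For (i), choose a locally Lipschitz $f_0$ with $\|f-f_0\|\le1$, apply Lemma 3.3 to $f-f_0$, and add $f_0$ to the first summand. Lemma 2.1 and the comment after it complete the proof. ∎

When $Y=\mathbb R$, assertion (i) shows that the functions with SNC graphs in [13, Theorems 2.9 and 2.10] linearly span the space of all continuous functions on $X$.

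## 4. GSNC sums in Asplund spaces

The WCG Asplund spaces considered here include all reflexive spaces and all spaces with separable dual. We use two known facts.

(F1) If $X$ is WCG, then $(B_{X^*},w^*)$ is an Eberlein compact [1]. Hence so is $B_{X^*}\times[0,1]$, and closures in it are attained by sequences.

(F2) Let $\Phi$ be a multifunction between Asplund spaces whose graph is closed around a given point. Suppose $\|x^*\|\le\ell\|y^*\|$ for all Fréchet normals $(x^*,y^*)$ to the graph near that point. Then $\Phi$ is Lipschitz-like there [8, Theorem 4.7]. That is, there is $\ell'$ such that, for $(x,y)\in\operatorname{gph}\Phi$ and $x'$ near the given point, some $y'\in\Phi(x')$ satisfies $\|y'-y\|\le\ell'\|x'-x\|$.

The following converse of Lemma 2.1 is a partial version of results in [6, 7].

**Lemma 4.1.** *Let $X$ be a WCG Asplund space and $Y$ an Asplund space. Let $G\subset X\times Y$ be closed around $(\bar x,\bar y)\in G$ and PSNC at this point. Then there are a finite-dimensional subspace $M\subset X$ and $C>0$ such that, for all $(x,y)\in G$ in a neighborhood of $(\bar x,\bar y)$ and all $h$ in a neighborhood of $0\in X$, there are $v\in M$ and $w\in Y$ with*
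$$(x+h+v,y+w)\in G,\qquad\|v\|+\|w\|\le C\|h\|.$$

*Proof.* Consider all pairs
$$\big(x^*,\ \|y^*\|+\|(x,y)-(\bar x,\bar y)\|\big)\in B_{X^*}\times[0,1]$$
with $(x^*,y^*)\in\widehat N((x,y);G)$ and $\|x^*\|=1$. By PSNC, no sequence of such pairs converges to $(0,0)$. By (F1), some neighborhood of $(0,0)$ contains none of them. So there are a finite-dimensional $M$ and $C_0>0$ such that
$$\|x^*\|\le C_0(\|x^*|_M\|+\|y^*\|)$$
for all Fréchet normals to $G$ near $(\bar x,\bar y)$.

Write $X=X_0\oplus M$ and regard $G$ as the graph of a multifunction $X_0\rightrightarrows M\times Y$. It is Lipschitz-like by (F2). Apply this property to the $X_0$-component of $h$, and absorb the $M$-component of $h$ into $v$. ∎

We now show that three summands are necessary in Theorem 3.4. This remains so under the weakest GSNC condition that controls one infinite-dimensional factor.

**Theorem 4.2.** *Let $X$ be an infinite-dimensional WCG Asplund space and $Z$ an Asplund space, possibly $\{0\}$. There is a closed set $\Omega\subset X$ containing $0$ with the following property. Let $\omega\colon[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\omega(0)=0$ and $\limsup_{s\downarrow0}\omega(s)/s=\infty$. Then*
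$$f(x,z):=\omega(d_\Omega(x))$$
*is not, on any neighborhood of the origin of $X\times Z$, a sum of two continuous functions whose graphs are GSNC at the corresponding points with respect to $X$ through $Z$.*

*Proof.* By the Josefson–Nissenzweig theorem [5], there is a weak\* null sequence of unit functionals $e_k^*$. Choose $e_k$ with $\|e_k\|\le2$ and $\langle e_k^*,e_k\rangle=1$. Choose unit vectors $b_k$ with mutual distances at least $1/2$. With $r_j:=2^{-j}$, put
$$\Omega:=\{0\}\cup\bigcup_{j,k}\Delta_{jk},\qquad\Delta_{jk}:=\{r_jb_k+u\mid\langle e_k^*,u\rangle=0,\ \|u\|\le r_j/8\}.$$
This set is closed, and $\Omega\setminus\Delta_{jk}$ is at distance at least $3r_j/8$ from $r_jb_k$. Consequently
$$|\langle e_k^*,u\rangle|\le d_\Omega(r_jb_k+u)\le2|\langle e_k^*,u\rangle|\qquad\text{if }\|u\|\le r_j/24. \tag{4.1}$$
For the upper bound, use the point $r_jb_k+u-\langle e_k^*,u\rangle e_k\in\Delta_{jk}$.

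Suppose that $f=\varphi_1+\varphi_2$ as in the statement, and apply Lemma 4.1 to both graphs with $Y=Z\times\mathbb R$. By continuity, there are a finite-dimensional $M\subset X$ and constants $C\ge1$, $r>0$ with the following properties.

- On $U:=rB_{X\times Z}$ the decomposition holds, and the oscillation of $\varphi_1$ is at most $1$.
- For $\xi\in U$, $h\in rB_X$ and $i\in\{1,2\}$, there is $v\in M\times Z$ with
$$\|v\|\le C\|h\|,\qquad|\varphi_i(\xi+h+v)-\varphi_i(\xi)|\le C\|h\|. \tag{4.2}$$

Here $X$ is identified with $X\times\{0\}$. Fix $j$ with $2r_j\le r$. Choose $\rho>0$ such that $a:=\omega(\rho)\in(0,1]$ and
$$76C\rho/a\le r_j/24. \tag{4.3}$$
Choose $\varepsilon\in(0,\rho]$ with $\omega(2\varepsilon)\le a/2$, and then $k$ such that $|e_k^*|\le\varepsilon$ on $r_jB_M$. Put $h:=2\rho e_k$ and $N:=\lceil8/a\rceil\le9/a$.

Start at $\xi_0:=(r_jb_k,0)$. For $n<N$, define
$$\xi_n':=\xi_n+h+v_n,\qquad\xi_{n+1}:=\xi_n'-h+v_n',$$
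using (4.2) with $i=2$ in the first step and with $i=1$ in the second. The accumulated corrections belong to $M\times Z$ and have norm at most $8C\rho N\le72C\rho/a$. By (4.3), all the points stay within $r_j/24$ of $\xi_0$. They therefore lie in $U$, and the construction can be carried out.

By (4.1), $f(\xi_n)\le\omega(2\varepsilon)\le a/2$ and $f(\xi_n')\ge\omega(2\rho-\varepsilon)\ge a$. In the first step $\varphi_2$ changes by at most $4C\rho$, so $\varphi_1$ increases by at least $a/2-4C\rho$. In the second step $\varphi_1$ changes by at most $4C\rho$. Using (4.3) again,
$$\varphi_1(\xi_{n+1})-\varphi_1(\xi_n)\ge a/2-8C\rho\ge a/4.$$
Thus $\varphi_1(\xi_N)-\varphi_1(\xi_0)\ge2$, contradicting the bound on the oscillation. ∎

When $Z=\{0\}$ and $\omega(s)=s^\alpha$ with $0<\alpha<1$, we obtain an $\alpha$-Hölder function that is a sum of three continuous SNC functions but not of two. The restriction on $\omega$ cannot be omitted, since Lipschitz functions are themselves SNC.

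We finish with the sum rule for PSNC mappings [13, Theorem 2.6]. Let $\chi(A)$ denote the Hausdorff measure of noncompactness of $A$, that is, the infimum of the $s$ for which finitely many balls of radius $s$ cover $A$.

**Theorem 4.3.** *Let $X$ be a WCG Asplund space, $\bar x\in X$, and let $f\colon X\to c_0$ be continuous. The following are equivalent:*

(i) *Near $\bar x$, $f$ is a finite sum of continuous mappings that are PSNC at $\bar x$.*

(ii) *Near $\bar x$, $f$ is the sum of three continuous mappings $X\to c_0$ that are PSNC at every point.*

(iii) *There are $k,\delta>0$ such that $\chi(f(A))\le k\chi(A)$ for all $A\subset\bar x+\delta B_X$.*

*The implication* (i)⇒(iii) *holds with any Asplund space $Y$ in place of $c_0$.*

*Proof.* The implication (ii)⇒(i) is trivial.

(i)⇒(iii). Since $\chi(A_1+A_2)\le\chi(A_1)+\chi(A_2)$, it suffices to treat one summand $\varphi$. Let $x$ be near $\bar x$ and let $s$ be small. Apply Lemma 4.1 at each $u\in x+sB_X$, with $h=x-u$. This gives
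$$\varphi(x+sB_X)\subset\varphi(x+CsB_M)+CsB_Y.$$
The first set on the right is compact, so $\chi(\varphi(x+sB_X))\le Cs$.

Now let $\delta$ be small, $A\subset\bar x+\delta B_X$ and $\chi(A)<s\le2\delta$. Cover $A$ by finitely many balls of radius $s$ that meet $A$. Then $\chi(\varphi(A))\le Cs$, and we let $s\downarrow\chi(A)$.

(iii)⇒(ii). Compose $f$ with the radial retraction onto $\bar x+\delta B_X$, which is $2$-Lipschitz, and double $k$. We may then assume that $f=(f_n)_n$ is bounded and that the inequality in (iii) holds for all bounded sets. In particular,
$$\limsup_{n\to\infty}\ \sup_{\|u-x\|\le s}|f_n(u)|\le ks\qquad(x\in X,\ s>0). \tag{4.4}$$
Define
$$a_n(x):=2^{-n}+\sup_{u\in X}\{|f_n(u)|-k\|u-x\|\}.$$
These functions are $k$-Lipschitz, and $a_n>|f_n|$.

We check that $a_n(x)\to0$ for each $x$. Only points $u$ with $\|u-x\|\le k^{-1}\sup\|f\|$ matter in the supremum. Cover this range of distances by finitely many intervals $[s,s+\varepsilon]$. By (4.4), the contribution of each interval has upper limit at most $k(s+\varepsilon)-ks=k\varepsilon$. As $\varepsilon>0$ is arbitrary, $a_n(x)\to0$.

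Apply Lemma 3.3 to $\kappa_n:=f_n/a_n$, and put $\varphi_i:=(a_n\kappa_{ni})_n$ for $i=1,2,3$. Then $f=\varphi_1+\varphi_2+\varphi_3$. The coordinates of $\varphi_i$ are continuous and satisfy
$$|a_n(u)\kappa_{ni}(u)|\le36\big(a_n(x)+k\|u-x\|\big).$$
Hence $\varphi_i$ maps $X$ continuously into $c_0$.

Given $x$, $h$ and $i$, thickness provides $v\in c\|h\|B_E$ with $\kappa_{ni}(x+h+v)=\kappa_{ni}(x)$ for all $n$. Therefore
$$\|\varphi_i(x+h+v)-\varphi_i(x)\|\le36k(1+c)\|h\|,$$
and $\varphi_i$ is PSNC at every point by Lemma 2.1. ∎

For example, the continuous mapping $x\mapsto(\sqrt{|x_n|})_n$ of $c_0$ into itself sends $sB_{c_0}$ to a set with $\chi=\sqrt s$. So it is not a finite sum of continuous PSNC mappings near the origin.

**Remark 4.4.** The number three in Theorem 4.3(ii) is also optimal. Multiply a function from Theorem 4.2, with $Z=\{0\}$, by the first unit vector of $c_0$. The resulting mapping satisfies (iii) at the origin. If it were a sum of two continuous PSNC mappings there, Lemma 4.1 would give (4.2) for their first coordinates, and the proof of Theorem 4.2 would again yield a contradiction.

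**Remark 4.5.** We have not determined whether (iii) implies (i) in Theorem 4.3 for other infinite-dimensional ranges, such as $\ell_2$, or whether the WCG assumption can be removed from this section.
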